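# The Efficiency Cost of a Hidden Recanting Witness at Gaussian Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Bai and Cui (2026) use two proxies to identify a path-specific effect when the recanting witness is hidden, and propose a proximal multiply robust (PMR) estimator. We ask how much precision must be lost because the witness is hidden. We work in the nonparametric model of their causal diagram, with scalar variables and no covariates, and evaluate its efficiency bound at linear Gaussian laws. Suppose the mediator affects the outcome and treatment shifts the witness by $\delta$ standard deviations. As $|\delta|$ grows with the other parameters fixed, the bound is $\exp\{\rho\delta^2+O(\log|\delta|)\}$, and we find $\rho$ in closed form. It has two regimes and is strictly below the exponent of PMR at all noise levels. The gain comes from overidentifying restrictions, which hold without normality whenever certain further bridge functions exist. Under fourth-root rate conditions, these give estimators that are asymptotically no worse than PMR and whose variances decrease to the bound at the Gaussian laws. If treatment also changes the variance of the witness, the bound can be finite even though a treatment bridge required by PMR does not exist.

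## 1 Introduction

Causal mediation analysis asks how much of the effect of a treatment $A$ on an outcome $Y$ is carried by a mediator $M$. A variable $L$ that responds to treatment and affects both $M$ and $Y$ is a recanting witness, and in its presence natural effects are not identified (Avin et al., 2005). The effect along $A\to M\to Y$ remains identified if $L$ is recorded (Miles et al., 2020).

Proximal inference replaces a hidden variable by two proxies $Z$ and $W$ (Miao et al., 2018). Wu, Bai and Cui (2026), hereafter WBC, apply it to a hidden witness. They assess the efficiency of PMR in a model whose only restriction is that the outcome bridge equations be solvable. Cui et al. (2024), Dukes et al. (2023) and Zhang, Shan and Li (2026) follow the same convention.

The causal diagram says more than those equations. Within each arm, $Z$, $W$ and the mediator are three conditionally independent measurements of the witness. Moreover, the law of $W$ given the witness is shared by the arms. It is therefore unclear how much of the variance of PMR is the unavoidable price of not seeing $L$.

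The closest work on efficiency is Chen and Xie (2025), building on Chen and Santos (2018). They improve doubly robust proximal estimators when the adjoint of the bridge operator is not injective. It is injective at the laws studied here, so our gain has a different source. Three conditionally independent measurements are a familiar tool for identification (Kruskal, 1977; Hu and Schennach, 2008; Deaner, 2023), and Zhou and Tchetgen Tchetgen (2024) develop related semiparametric theory for a hidden binary treatment. We know of no evaluation of the efficiency bound in a proximal mediation model that keeps the full factorization and a continuous hidden variable.

In this paper we evaluate that bound, up to polynomial factors, at the scalar, covariate-free version of WBC's simulation design. Let the mediator affect the outcome, let treatment shift the witness by $\delta$ standard deviations, and let $v_Z$ be the noise variance of $Z$. As $|\delta|$ grows, the logarithm of the asymptotic variance behaves like

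- $\delta^2$ if the witness is observed;
- $(1+v_Z)\delta^2$ for PMR;
- $\rho\delta^2$ at the efficiency bound, for an explicit $\rho\in(1,1+v_Z)$ that stays bounded as $v_Z\to\infty$.

We also determine exactly when PMR is efficient in this design, and construct estimators that approach the bound under rate conditions. None of this contradicts WBC's efficiency theorem, which concerns a larger model.

Section 2 sets up the model. Section 3 gives the overidentifying restrictions, and Section 4 the efficiency bound and the estimators. Section 5 gives a numerical illustration and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

We write $L$ and $M$ for WBC's $M_1$ and $M_2$. The data are independent copies of $O=(A,Z,W,M,Y)$. The treatment is binary and all other variables are real-valued. Put $\pi_a=P(A=a)$ and $E_a=E[\,\cdot\mid A=a]$, and define
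$$\mu(m,l)=E_0[Y\mid M=m,L=l],\qquad \nu(l)=E_1[\mu(M,l)\mid L=l],\qquad \psi=E_0[\nu(L)].$$
Under WBC's counterfactual assumptions, $\psi-E[Y(0)]$ is the effect along $A\to M\to Y$.

**Assumption 2.1 (Causal model).**

(i) The density of $(L,O)$ is
$$\pi_a\,p(l\mid a)\,p(z\mid l,a)\,p(w\mid l)\,p(m\mid l,a)\,p(y\mid l,w,m,a),$$
with $\pi_a$, $p(l\mid a)$ and $p(m\mid l,a)$ positive.

(ii) The kernels $p(w\mid l)$ and $p(z\mid l,a)$, $a=0,1$, are injective on integrable functions of $l$.

(iii) There are square-integrable $h_0,h_1$ with $E[h_0(W,m)\mid L]=\mu(m,L)$ and $E[h_1(W)\mid L]=\nu(L)$.

Call this model $\mathcal M_c$. Part (i) is WBC's diagram and (ii) implies their completeness conditions. Given (ii), part (iii) is equivalent to their outcome bridge equations.

Let $\ell(l)=p(l\mid0)/p(l\mid1)$ and $r(m,l)=p(m\mid l,1)/p(m\mid l,0)$. The treatment bridges satisfy $E_1[q_1(Z)\mid L]=\ell$ and $E_0[q_0(Z,M)\mid L,M]=r$, where we have rescaled WBC's $q_0$ by $\pi_0/\pi_1$. The influence function of PMR is
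$$\phi_{\rm PMR}=\frac{A}{\pi_1}q_1(h_0-h_1)+\frac{1-A}{\pi_0}\phi_0,\qquad \phi_0=q_0(Y-h_0)+h_1-\psi .$$
Its variance is denoted by $V_{\rm PMR}$.

### 2.2 Efficiency and Gaussian laws

With the witness observed, $\psi$ has the influence function (Miles et al., 2020)
$$D=\frac{A}{\pi_1}\ell\,(\mu-\nu)+\frac{1-A}{\pi_0}\{r\,(Y-\mu)+\nu-\psi\}.$$
We use the standard notion of information for incompletely observed data (van der Vaart, 1991). A path $P_t\in\mathcal M_c$, $t\downarrow0$, is *regular* if each factor in Assumption 2.1(i) is differentiable in quadratic mean and $d\psi/dt=E[Ds]$ at $t=0$, where $s$ is the total score. The last requirement only excludes paths on which differentiation under the integral fails.

An *influence function* is a mean-zero, square-integrable $\phi(O)$ with $E[\phi s]=E[Ds]$ on every regular path. The efficiency bound $V^*$ is the least variance of an influence function, and is infinite if there is none.

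A *Gaussian law* is one of the form
$$\begin{gathered}L=\delta A+\epsilon_L,\quad Z=L+\zeta A+\epsilon_Z,\quad W=L+\epsilon_W,\quad M=L+\alpha A+\epsilon_M,\\ Y=\beta M+\kappa L+\omega W+\gamma A+\epsilon_Y.\end{gathered}\tag{2.1}$$
Given $A$, the errors are independent centered normals. The variance of $\epsilon_L$ is $1$, and the others are $v_Z,v_W,v_M,v_Y>0$. Any nonzero loadings on $L$ can be rescaled to one. Only the law at which the bound is evaluated is Gaussian; the model $\mathcal M_c$ remains nonparametric.

Write $V=(V_Z,V_W,V_M)=(Z-\zeta A,\,W,\,M-\alpha A)$. Pooled noise variances are written $v_{ZW}=(v_Z^{-1}+v_W^{-1})^{-1}$, and similarly $v_{ZM}$ and $v_{ZWM}$.

## 3 Overidentification with a hidden recanting witness

This section does not use normality. Let $T=E[W\mid L]$ and fix an integer $K\ge0$.

**Assumption 3.1 (Moment bridges).** We have $W\in L^6(P)$. For $a=0,1$ and $0\le k\le K+2$, there are functions $H^W_k(W)$, $H^M_{ak}(M)$, $H^Z_{ak}(Z)$ and $Q_k(Z)$ in $L^6(P)$, with $H_0^W=1$, such that
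$$E_a[H^M_{ak}-H^W_k\mid Z]=0,\qquad E_a[H^Z_{ak}-H^M_{ak}\mid W]=0,$$
$$E_1[H^W_{k+1}-W H^M_{1k}\mid Z]=0\quad(k\le K+1),\qquad E\Big[\frac{A}{\pi_1}Q_k-\frac{1-A}{\pi_0}H^Z_{0k}\,\Big|\,W\Big]=0 .$$

These equations involve only observed variables and are of the type that WBC solve by minimax learning. Mazaheri et al. (2025) use a similar recursion to obtain higher latent moments in finite mixtures.

**Proposition 3.1.** Under Assumptions 2.1 and 3.1,
$$E[H^W_k\mid L]=E_a[H^M_{ak}\mid L]=E_a[H^Z_{ak}\mid L]=T^k,\qquad E_1[Q_k\mid L]=\ell\,T^k .$$

For a polynomial $\Phi=\sum\Phi_{ijk}x_Z^ix_W^jx_M^k$, put
$$\Lambda_a\Phi=\sum\Phi_{ijk}H^Z_{ai}H^W_jH^M_{ak},\qquad \Lambda_Q\Phi=\sum\Phi_{ijk}Q_iH^W_jH^M_{1k}.$$
Let $\Delta_2=(x_Z-x_W)(x_M-x_W)$ and $\Delta=(x_Z-x_M)\Delta_2$. For polynomials $P_0,P_1$ of degree at most $K$, define
$$\chi=\frac{1-A}{\pi_0}\Lambda_0(\Delta_2P_0)+\frac{A}{\pi_1}\big\{\Lambda_1(\Delta P_1)-\Lambda_Q(\Delta_2P_0)\big\}.\tag{3.1}$$

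**Theorem 3.1 (Orthogonal restrictions).** Under Assumptions 2.1 and 3.1, $E[\chi\mid A]=0$. If $\hat\chi$ is formed by replacing each moment bridge by a function within $\varepsilon\le1$ of it in $L^6(P)$, then $|E\hat\chi|\le C\varepsilon^2$, where $C$ does not depend on the replacements.

Thus each $\chi$ is a control variate whose nuisance functions have no first-order effect.

## 4 Semiparametric inference

### 4.1 The semiparametric efficiency bound

**Proposition 4.1 (All influence functions).** At a Gaussian law, the influence functions are exactly
$$\phi=\frac{A}{\pi_1}F(V)+\frac{1-A}{\pi_0}\{\phi_0+G(V)\},$$
where $F$ and $G$ are square-integrable in their arms and
$$\begin{gathered}E_1[F\mid L,Z]=0,\qquad E_1[F\mid L,M]=\beta\ell\,\epsilon_M,\qquad E_0[G\mid L,Z]=E_0[G\mid L,M]=0,\\ E_1[F\mid L,W]=-\ell\,\{\beta\epsilon_W+E_0[G\mid L,W]\}.\end{gathered}\tag{4.1}$$
The same holds if $\epsilon_L$ has variance $\sigma^2\in(0,2)$ in the control arm.

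PMR corresponds to $F=\beta q_1(V_M-V_W)$ and $G=0$.

**Theorem 4.1 (When PMR is efficient).** At a Gaussian law, $V_{\rm PMR}=V^*$ if and only if $\beta\delta=0$ and $\kappa\alpha=0$.

The product $\beta\delta$ is the effect along $A\to L\to M\to Y$. So PMR is inefficient in $\mathcal M_c$ whenever that path is active. To quantify the loss, set $R=1+v_{ZM}$, $S=1+v_{ZWM}$, $\rho_0=(v_M+v_Z)/v_M^2$ and
$$\rho=\begin{cases}1+v_{ZW},&R\le4S,\\[4pt] \max\Big\{1+v_{ZW},\ \dfrac{R^2}{8(R-2S)}\Big\},&R>4S.\end{cases}$$

**Theorem 4.2 (Exact exponent).** Fix $\pi_1$ and all parameters of (2.1) except $\alpha$ and $\delta$, with $\beta\ne0$. Uniformly in $(\alpha,\delta)\in\mathbb R^2$,
$$\log V^*=\max\{\rho\,\delta^2,\ \rho_0\alpha^2\}+O\{\log(2+|\alpha|+|\delta|)\},$$
$$\log V_{\rm PMR}=\max\{(1+v_Z)\delta^2,\ \rho_0\alpha^2\}+O(1).$$
Moreover $1<\rho<1+v_Z$, and $\rho\le\max\{1+v_W,(1+v_M)/4\}$ whatever the value of $v_Z$.

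For fixed $\alpha$, the ratio $V_{\rm PMR}/V^*$ therefore grows exponentially in $\delta^2$ at all noise levels. With unit noise variances, the exponents for an observed witness, the bound and PMR are $1$, $3/2$ and $2$.

**Remark 4.1.** The exponents correspond to three separate tasks.

- The term $1+v_{ZW}$ is the cost of learning the treated mediator law at witness values typical of controls. PMR locates those values with $Z$ alone, whereas both proxies can be pooled.
- The term $R^2/\{8(R-2S)\}$ is the cost of learning $p(w\mid l)$, after dividing the task optimally between the arms. It is the larger term when, for example, $v_{ZM}>3$ and $v_W$ is small enough.
- The term $\rho_0$ comes from $q_0$, which no influence function avoids.

For the average treatment effect in the model defined by the outcome bridge, existence of a treatment bridge is necessary for regular root-$n$ estimation (Zhang et al., 2023). In $\mathcal M_c$, the bound can be finite without $q_1$.

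**Theorem 4.3 (Finite bound without $q_1$).** In (2.1), let $\beta\neq0$ and let $\epsilon_L$ have variance $\sigma^2\in(0,2)$ in the control arm. Put $\theta=|\sigma^2-1|$.

(i) A square-integrable $q_1$ exists if and only if $\theta(1+v_Z)<1$.

(ii) $V^*<\infty$ if $\theta\{1+\max(v_{ZW},v_{ZM})\}<1$.

(iii) $V^*=\infty$ if $\theta(1+v_{ZW})\ge1$.

Condition (ii) is always strictly weaker than (i). When $v_M\le v_W$, parts (ii) and (iii) give the exact threshold.

### 4.2 Debiased machine learning

Let $\chi_K$ be the vector of functions (3.1) in which one of $P_0,P_1$ is a monomial of degree at most $K$ and the other is zero. Write $E_n$ for the sample mean. The procedure is as follows.

1. Estimate $\pi_a$ by sample proportions, and all bridge functions by cross-fitting with a fixed number of folds (Chernozhukov et al., 2018).
2. Regress the fitted values of $\phi_{\rm PMR}$ on those of $\chi_K$ by least squares, obtaining $\hat b$.
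3. Report $\hat\psi_K=\hat\psi_{\rm PMR}-\hat b^\top E_n[\hat\chi_K]$.

**Theorem 4.4 (Attainment).** Let Assumptions 2.1 and 3.1 hold, with $E[\chi_K\chi_K^\top]$ nonsingular. Suppose that $q_0$ and $q_1$ exist, that $Y,h_0,h_1,q_0,q_1\in L^6(P)$, and that every bridge estimator has $L^6(P)$ error $o_p(n^{-1/4})$.

(i) Whether or not the law is Gaussian, $\sqrt n(\hat\psi_K-\psi)\to N(0,V_K)$ in distribution, where
$$V_K=\min_bE(\phi_{\rm PMR}-b^\top\chi_K)^2\le V_{\rm PMR}.$$
The residual mean square in step 2 is consistent for $V_K$.

(ii) At a Gaussian law, the conditions on the law hold for every $K$, the estimator is regular in $\mathcal M_c$, and $V_K\downarrow V^*$ as $K\to\infty$.

**Remark 4.2.** The rate condition is WBC's fourth-root condition, with sixth moments in place of boundedness. At a Gaussian law every bridge is a polynomial times an exponential, depending smoothly on the parameters. Root-$n$ consistent parameter estimates therefore satisfy the condition.

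## 5 Numerical illustration

Much of the gain is visible in one explicit influence function. Put $q^j=\exp\{-\delta V_j+\delta^2(1-v_j)/2\}$ for $j\in\{Z,W,M\}$. Then $E_1[q^j\mid L]=\ell$ and $q^Z=q_1$. It follows directly that $G=0$ and
$$F=\beta\{q^W(V_M-V_Z)+q^M(V_Z-V_W)\}\tag{5.1}$$
satisfy (4.1). PMR compares $M$ with $W$, weighting by a function of $Z$. Formula (5.1) compares $M$ with $Z$ and then $Z$ with $W$, weighting each comparison by the remaining measurement. Normal moment calculations give
$$E_1F^2=\beta^2e^{\delta^2}\big\{(v_M+v_Z)e^{\delta^2v_W}+(v_W+v_Z)e^{\delta^2v_M}-2v_Z-2\delta^2v_Wv_M\big\}.$$
This is linear in $v_Z$. The corresponding term for PMR is $\beta^2(v_W+v_M)e^{(1+v_Z)\delta^2}$.

Take $\pi_1=1/2$, $\alpha=\omega=0$ and $\beta=\delta=\kappa=v_W=v_M=v_Y=1$. The exact asymptotic variances are as follows.

| $v_Z$ | Within-arm correlation of $Z$ and $L$ | PMR: $12+4e^{1+v_Z}$ | (5.1): $12+4e(e-1)(1+v_Z)$ |
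|---|---|---|---|
| 4 | 0.45 | 605.7 | 105.4 |
| 9 | 0.32 | 88,117.9 | 198.8 |

The bound $V^*$ is at most the last column.

## 6 Discussion

At Gaussian laws, much of the variance of PMR can come from discarding the conditional independences that justify it. Recovering the lost precision requires additional bridge functions, so $\hat\psi_K$ relies on more nuisance estimates than PMR does.

The bound is evaluated only at scalar Gaussian laws without covariates, and up to polynomial factors. It refers to smooth perturbations of a model with a real-valued witness. Theorem 4.4 is pointwise in the law and holds $K$ fixed as $n$ grows. We have not constructed an estimator for the region of Theorem 4.3 in which $q_1$ fails to exist. Choosing $K$ from the data and allowing vector witnesses remain open.

## Supplementary Material

### S.1 Proofs for Section 3

*Proof of Proposition 3.1.* Given $(L,A)$, the three measurements are independent, and the law of $W$ does not involve $A$. Suppose $E[H^W_k\mid L]=T^k$, as holds for $k=0$.

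The first equation of Assumption 3.1 becomes $E_a[E_a(H^M_{ak}\mid L)-T^k\mid Z]=0$, and injectivity gives the claim for $H^M_{ak}$. The second gives the claim for $H^Z_{ak}$ in the same way. Since $E_1[WH^M_{1k}\mid L]=T^{k+1}$, the third advances the induction. The fourth reads
$$\int p(w\mid l)\{p(l\mid1)E_1[Q_k\mid l]-p(l\mid0)T(l)^k\}\,dl=0,$$
and injectivity gives the claim for $Q_k$. ∎

*Proof of Theorem 3.1.* Let $e(L)$, suitably indexed, be the conditional mean of the error in a bridge. By conditional independence,
$$E_a[\hat\Lambda_a\Phi\mid L]=\sum\Phi_{ijk}(T^i+e^Z_{ai})(T^j+e^W_j)(T^k+e^M_{ak}).$$
For $\hat\Lambda_Q$ the first factor is $\ell T^i+e^Q_i$.

If $\Delta_2$ divides $\Phi$, then $\Phi(x,t,t)=\Phi(t,t,x)=0$. This removes the terms with no error, which proves $E[\chi\mid A]=0$. It also removes the terms whose only error is $e^Z$, $e^Q$ or $e^M$.

The terms whose only error is $e^W$ vanish for $\Phi=\Delta P_1$, because $\Phi(t,x,t)=0$. For $\Phi=\Delta_2P_0$ they cancel between the arms, because $e^W$ is common to both and $E_1[\ell\,g(L)]=E_0[g(L)]$.

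Every other term has at least two errors. Jensen's and Hölder's inequalities bound its mean by $C\varepsilon^2$. ∎

### S.2 Proof of Proposition 4.1

We allow any $\sigma^2\in(0,2)$, so that $D\in L^2$. For a centered normal $U$, write $\mathcal E(U)=\exp\{U-\operatorname{Var}(U)/2\}$. We have $\psi=\beta\alpha$ and
$$h_0=\beta M+(\kappa+\omega)W,\qquad h_1=\psi+(\beta+\kappa+\omega)W,\qquad q_0=\mathcal E\{\alpha(V_M-V_Z)/v_M\}.$$
In the control arm,
$$\phi_0=q_0(\epsilon_Y-\kappa\epsilon_W)+(\beta+\kappa+\omega)W.\tag{S.1}$$

**Lemma S.1.** A mean-zero $\phi(O)\in L^2$ is an influence function if and only if, for each node $x$ of the diagram, $E[\phi-D\mid x,\mathrm{pa}(x)]$ does not depend on $x$.

*Proof.* Sufficiency holds because the score of each factor has mean zero given the parents.

For necessity at $A$, vary $\pi_1$. At any other node, draw $x$ from its Gaussian factor and then add a constant $b$ with probability $tc$, where $0\le c\le1$. For $W$, let $c$ be any function of $W$. For $Z$, let it be any function of $(Z,A)$. For $L$, $M$ and $Y$, take $c=1(A=a)(1+\cos U)/2$, with $U$ affine in the continuous parents. The density becomes $p(1+ts)$, where $s\ge-1$ has all moments. The parameter $\psi$ is affine in $t$, with slope $E[Ds]$.

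These paths lie in $\mathcal M_c$ for $t<1/2$:

- A perturbed proxy kernel is the Gaussian kernel followed by $I+t(B-I)$ for a Markov kernel $B$. This operator is invertible on finite signed measures, so injectivity is preserved.
- On a $W$-path, $B-I$ maps the identity function to a bounded function. A Neumann series therefore gives a function $k$, equal to the identity plus a bounded function, with $E_t[k(W)\mid L]=L$. The outcome bridges are linear in $M$, $W$ and $k(W)$.
- On $M$- and $Y$-paths, $\mu$ and $\nu$ change by trigonometric polynomials, and $e^{i\xi L}$ has the bridge $e^{i\xi W+\xi^2v_W/2}$. On the remaining paths the outcome bridges do not change.

Put $\Psi(x,\mathrm{pa})=E[\phi-D\mid x,\mathrm{pa}]$. Orthogonality to the scores gives
$$E[c\{\Psi(x+b,\mathrm{pa})-\Psi(x,\mathrm{pa})\}]=0.$$
For $L$, $M$ and $Y$, Fourier uniqueness shows that $E[\Psi(x+b,\mathrm{pa})\mid\mathrm{pa}]$ is constant in $b$. Completeness of the normal location family then shows that $\Psi$ is free of $x$.

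For $W$, we get $E[\Psi(W+b,L)-\Psi(W,L)\mid W]=0$ for every $b$. By Fubini's theorem, for almost all $(w',w'')$,
$$\int\{\Psi(w',l)-\Psi(w'',l)\}\,p(l)\,p(w\mid l)\,dl=0\quad\text{for almost all }w,$$
with absolute convergence. Uniqueness of Laplace transforms shows that $\Psi$ is free of $W$. The argument for $Z$ is the same within each arm. ∎

Now define $F=\pi_1\phi$ in arm 1 and $G=\pi_0\phi-\phi_0$ in arm 0. In arm 1, $\pi_1D=\beta\ell\epsilon_M$. In arm 0,
$$E_0[\phi_0-\pi_0D\mid Y,L,W,M]=\{\beta+(\kappa+\omega)(1-r)\}\epsilon_W.$$
Neither expression involves $Y$. The condition at $Y$ thus says that the integrals of $F$ and $G$ against $p(z\mid l,a)$ are free of $Y$. By completeness, this holds exactly when $F$ and $G$ are themselves free of $Y$.

The remaining conditions, with $E\phi=0$, say that $\phi-D$ has mean zero given each of $(L,Z,A)$, $(L,M,A)$ and $(L,W)$. In arm 0, the conditional means of $\phi_0-\pi_0D$ given $(L,Z)$, $(L,M)$ and $(L,W)$ are $0$, $0$ and $\beta\epsilon_W$. Substitution gives (4.1). ∎

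### S.3 Reduction to three planes

We use the Segal–Bargmann theorem (Bargmann, 1961) in the following form. Let $V$ be normal in $\mathbb R^k$ with nonsingular covariance $\Sigma$, and give $\mathbb C^k$ the norm $|x|^2=\bar x^\top\Sigma^{-1}x$. The map
$$F\mapsto f,\qquad f(x)=E[F(V+x)],$$
continued analytically in $x$, is an isometry from $L^2$ onto the Fock space. This is the space of entire functions that are square-integrable for the probability density proportional to $e^{-|x|^2}$. It has these standard properties:

- In orthonormal coordinates, the monomials $x^n/\sqrt{n!}$ form an orthonormal basis. Hence restriction to a subspace does not increase the norm.
- We have $|f(x)|\le\|f\|e^{|x|^2/2}$.
- The adjoint of multiplication by $a^\top x$, for real $a$, is $(\Sigma a)^\top\nabla$.

Real $F$ correspond to $f$ with real coefficients, and we consider only these.

In each arm of (2.1), $\Sigma=\mathbf 1\mathbf 1^\top+\operatorname{diag}(v_Z,v_W,v_M)$. Let $f$ and $g$ be the transforms of $F$ and $G$. For $j\in\{Z,W,M\}$, *plane $j$* consists of the points $l\mathbf 1+de_j$, and $f_j(l,d)$ is the restriction of $f$ to it. Shifting $\epsilon_L$ by $l$ and $\epsilon_j$ by $d$ gives
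$$f_j(l,d)=E_1[F\,\mathcal E(l\epsilon_L+d\epsilon_j/v_j)],$$
and likewise for $g_j$. By uniqueness of Laplace transforms, (4.1) is equivalent to
$$f_Z=g_Z=g_M=0,\qquad f_M=\beta d\,e^{-\delta l},\qquad f_W=-e^{-\delta l}(\beta d+g_W).\tag{S.2}$$

To compute norms on plane $j$, let $\bar V$ be the precision-weighted mean of the other two measurements, with noise variance $\bar v$. The shift moves $(\bar V,V_j-\bar V)$ by $(l,d)$. It fixes the difference of the other two measurements, which is independent of this pair. Hence the linear forms $l$ and $d$ have Gram matrix
$$\operatorname{Cov}(\bar V,V_j-\bar V)=\begin{pmatrix}1+\bar v&-\bar v\\-\bar v&\bar v+v_j\end{pmatrix}.\tag{S.3}$$

**Lemma S.2 (Extension).** Let $f_Z,f_W,f_M$ belong to the Fock spaces of the three planes and vanish at $d=0$. They are the restrictions of a single Fock function $f$ if and only if $\sum_j\partial_df_j(l,0)=0$ for all $l$. In that case $f$ can be chosen with $\|f\|^2\le C\sum_j\|f_j\|^2$, where $C$ depends only on $\Sigma$.

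*Proof.* Necessity follows from $\sum_je_j=\mathbf 1$.

For sufficiency, write the projection of $e_j$ on $\mathbf 1^\perp$ as $t_jn_j$, with $t_j>0$ and $|n_j|=1$. The $n_j$ are pairwise nonparallel and $\sum_jt_jn_j=0$. Let $s$ be the orthonormal coordinate along $\mathbf 1$, and $t$ the coordinate along $n_j$. Expand
$$f_j=\sum_{k\ge1}a_{kj}(s)\,t^k/\sqrt{k!}.$$
The polynomials $p_{kj}(y)=\langle y,n_j\rangle^k/\sqrt{k!}$ on $\mathbf 1^\perp$ have Gram matrix $\Gamma_k=(\langle n_i,n_j\rangle^k)_{ij}$. They also satisfy $p_{kj}(tn_i)=(\Gamma_k)_{ij}t^k/\sqrt{k!}$.

For $k\ge2$, the $k$th powers of three pairwise nonproportional linear forms are independent, so $\Gamma_k$ is invertible. Also $\Gamma_k\to I$. The kernel of $\Gamma_1$ is spanned by $(t_j)$, and the hypothesis says $\sum_jt_ja_{1j}=0$. So $a_1(s)$ lies in the range of $\Gamma_1$.

With $+$ denoting the pseudoinverse, set
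$$f=\sum_{k,j}\{\Gamma_k^+a_k(s)\}_j\,p_{kj}(y).$$
This has the required restrictions, and $\|f\|^2\le\sup_k\|\Gamma_k^+\|\sum_j\|f_j\|^2$. ∎

Differences of influence functions form the closed space
$$\mathcal N=\{(f,g):\ f_Z=f_M=g_Z=g_M=0,\ \ f_W=-e^{-\delta l}g_W\}.$$

### S.4 Proof of Theorem 4.1

PMR is efficient exactly when it is orthogonal to $\mathcal N$. Its transform in arm 1 is
$$f^\circ=\beta e^{-\delta x_Z}(x_M-x_W).$$
In arm 0, only $E_0[\phi_0\mid V]$ matters. The variable $E_0[\epsilon_W\mid V]=v_We_W^\top\Sigma^{-1}V$ is independent of $V_M-V_Z$. By (S.1), with $b=\alpha/v_M$, the transform is
$$g^\circ=-\kappa v_We^{b(x_M-x_Z)}e_W^\top\Sigma^{-1}x+(\beta+\kappa+\omega)x_W .$$

If $\beta\delta=\kappa\alpha=0$, both transforms are linear. Each component of an element of $\mathcal N$ vanishes on two distinct planes, so it has no constant or linear term. Orthogonality follows.

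Conversely, $\mathcal N$ contains $(\Delta P,0)$ and $(0,\Delta P)$ for every polynomial $P$. Orthogonality therefore forces $\mathcal Df^\circ=\mathcal Dg^\circ=0$, where
$$\mathcal D=(v_Z\partial_Z-v_W\partial_W)(v_W\partial_W-v_M\partial_M)(v_M\partial_M-v_Z\partial_Z)$$
is the adjoint of multiplication by $\Delta$. Direct calculation gives
$$\mathcal Df^\circ=\beta\delta^2v_Z^2(v_W+v_M)e^{-\delta x_Z},$$
$$\mathcal Dg^\circ=-\kappa v_We^{b(x_M-x_Z)}\{b^3v_Zv_M(v_Z+v_M)\,e_W^\top\Sigma^{-1}x+\text{constant}\}.$$
These vanish only if $\beta\delta=\kappa\alpha=0$. ∎

### S.5 Proof of Theorem 4.2

For entire functions on plane $W$, define
$$N(u)^2=\|u\|^2+\|e^{-\delta l}u\|^2,\qquad J(\delta)=\inf\{N(u)^2:\ u(l,0)=0,\ \partial_du(l,0)=1\text{ for all }l\}.$$

**Lemma S.3.** Up to terms $O\{\log(2+|\delta|)\}$, we have $\log J\le S\delta^2$ if $R<4S$, and $\log J=\delta^2R^2/\{8(R-2S)\}$ if $R\ge4S$.

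*Proof.* By (S.3), the form $l$ has squared norm $R$, and its squared cosine with $d$ is $1-S/R$. So there are real orthonormal coordinates $(\xi,\eta)$ in which
$$-\delta l=c\xi,\qquad d=d_0(\xi-\lambda\eta),\qquad c=|\delta|\sqrt R,\qquad \lambda^{-2}=R/S-1,$$
where $|d_0|>0$ does not depend on $\delta$. For bounded $\delta$, $J$ is bounded above and away from zero. We may therefore assume $c\ge2$. Put $k=\lambda^{-2}-1=(R-2S)/S$.

*Upper bound.* Take
$$u=d\,\exp\{-\tau(\xi^2-\lambda^2\eta^2)/2-p(\xi-\lambda\eta)\}.$$
The exponent vanishes at $d=0$, so $u$ is admissible. In one variable, for real $p$ and $|\tau|<1$,
$$\|e^{-\tau\xi^2/2-p\xi}\|^2=(1-\tau^2)^{-1/2}e^{p^2/(1+\tau)}.\tag{S.4}$$
Suppose $0\le\tau\le1-c^{-2}$, $p=O(c)$, and $\lambda^{-2}-\tau$ is bounded away from zero and positive. The factor $|d|^2$ contributes a Gaussian second moment of order at most $c^2$. Applying (S.4) in each coordinate gives
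$$\log N(u)^2\le\frac{\max\{p^2,(c-p)^2\}}{1+\tau}+\frac{p^2}{\lambda^{-2}-\tau}+O(\log c).$$
For large $c$, choose the parameters as follows.

- If $R\le2S$, take $\tau=0$ and $p=c(1-S/R)$. The main term is $c^2S/R=S\delta^2$.
- If $2S<R<4S$, take $\tau=R/(2S)-1$ and $p=c/2$. The main term is again $S\delta^2$.
- If $R\ge4S$, take $\tau=1-c^{-2}$ and $p=c/2$. Up to $O(1)$, the main term is
$$\frac{c^2}{8}+\frac{c^2}{4k}=\frac{\delta^2R^2}{8(R-2S)}.$$

*Lower bound for $R\ge4S$.* Let $u$ be admissible with $N(u)<\infty$. The pointwise bounds for $u$ and $e^{c\xi}u$ give
$$\big|u(\xi,\eta)\,e^{\xi^2/2+c\xi/2}\big|\le N(u)\exp\{|\eta|^2/2+(\operatorname{Re}\xi)^2-c|\operatorname{Re}\xi|/2\}.$$
Fix $\eta$. The left side is bounded on the strip $|\operatorname{Re}\xi|\le c/4$. On the boundary of the strip it is at most $N(u)e^{|\eta|^2/2-c^2/16}$. By the three-lines theorem, the same bound holds inside.

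Since $k\ge2$, the point $\xi_0=c/(2k)$ lies in the strip. Put $\eta_0=\xi_0/\lambda$. Then $d=0$ at $(\xi_0,\eta_0)$, so $|\partial_\eta u(\xi_0,\eta_0)|=|d_0\lambda|$. Cauchy's estimate in $\eta$, on a circle of radius $1/(1+|\eta_0|)$, yields
$$|d_0\lambda|\le Cc\,N(u)\exp\Big\{\frac{k\xi_0^2}{2}-\frac{c\xi_0}{2}-\frac{c^2}{16}\Big\}=Cc\,N(u)\exp\Big\{-\frac{c^2}{8k}-\frac{c^2}{16}\Big\}.$$
Thus $\log N(u)^2\ge c^2/8+c^2/(4k)-O(\log c)$, which matches the upper bound. ∎

We now prove the theorem. The symbol $\asymp$ hides constants that do not depend on $(\alpha,\delta)$.

By (S.1), $\|\phi_0\|^2\le CE_0q_0^2=Ce^{\rho_0\alpha^2}$. The contribution of $\epsilon_Y$ gives $\|\phi_0+G\|^2\ge v_Ye^{\rho_0\alpha^2}$ for every $G$. By the triangle inequality, every influence function therefore satisfies
$$E\phi^2\asymp e^{\rho_0\alpha^2}+\|f\|^2+\|g\|^2 .$$
For PMR, $g=0$ and $\|f\|^2=\beta^2(v_W+v_M)e^{(1+v_Z)\delta^2}$. This proves the formula for $V_{\rm PMR}$.

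In (S.2), write $\beta u=\beta d+g_W$. Since $g_Z=g_M=0$, the function $g_W$ vanishes at $d=0$, and by Lemma S.2 so does $\partial_dg_W$. Hence $u$ is admissible for $J$.

Conversely, if $u$ is admissible with $N(u)<\infty$, both triples of restrictions in (S.2) satisfy the condition of Lemma S.2. They therefore extend with comparable norm. Since restriction does not increase norms,
$$V^*\asymp e^{\rho_0\alpha^2}+\|de^{-\delta l}\|^2_{\text{plane }M}+J(\delta).$$
By (S.3), the middle term equals $(v_{ZW}+v_M+\delta^2v_{ZW}^2)e^{(1+v_{ZW})\delta^2}$. Lemma S.3 and the inequality $S<1+v_{ZW}$ give the formula for $V^*$.

Finally, $R^2/\{8(R-2S)\}\le R/4$ when $R\ge4S$. Each pooled variance is smaller than its constituents, which gives the inequalities for $\rho$. ∎

### S.6 Proof of Theorem 4.3

The treated arm is unchanged, and
$$E_1[\ell\,\mathcal E(l\epsilon_L)]=e^{-\delta l+(\sigma^2-1)l^2/2}=:\ell^\sharp(l).$$
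For real $a$ and $p$, the function $e^{a\xi^2/2+p\xi}$ has finite Fock norm exactly when $|a|<1$.

The equation for $q_1$ says that its one-dimensional transform is $\ell^\sharp$. Since $V_Z$ has variance $1+v_Z$ in arm 1, part (i) follows.

By (S.3), $d\,\ell^\sharp(l)$ has finite norm on plane $j$ exactly when $\theta(1+\bar v)<1$. Proposition 4.1 forces $f_M=\beta d\,\ell^\sharp$, which proves (iii).

Under the condition in (ii), Lemma S.2 extends the triple $(f_Z,f_W,f_M)=(0,-\beta d\,\ell^\sharp,\beta d\,\ell^\sharp)$. Together with $G=0$, the extension solves (4.1). ∎

### S.7 Proof of Theorem 4.4

*Part (i).* Condition on the training folds. The bias of the PMR estimating function has the product form used by WBC:
$$E_1[(\hat q_1-q_1)\{(\hat h_0-h_0)-(\hat h_1-h_1)\}]-E_0[(\hat q_0-q_0)(\hat h_0-h_0)].$$
This is $o_p(n^{-1/2})$, and by Theorem 3.1 so is the bias of $\hat\chi_K$. By Hölder's inequality, both fitted functions converge in $L^2(P)$. Chebyshev's inequality on each fold then gives
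$$\hat\psi_{\rm PMR}-\psi=E_n\phi_{\rm PMR}+o_p(n^{-1/2}),\qquad E_n\hat\chi_K=E_n\chi_K+o_p(n^{-1/2}).$$
Estimating $\pi_a$ adds $o_p(n^{-1/2})$, because both functions have mean zero in each arm. Empirical second moments also converge, so $\hat b$ and the residual mean square are consistent. The central limit theorem completes the proof.

*Part (ii).* At a Gaussian law $T=L$. The functions $H$ are Hermite polynomials and each $Q_k$ is $q_1$ times a polynomial, so all moments are finite.

Put $\mathcal S_a\Phi(x)=E_a\Phi(x+L\mathbf 1)$. The transform of $\Lambda_a\Phi$ is $\mathcal S_a\Phi$. The transform of $\Lambda_Q\Phi$ is
$$E_1[\ell(x_Z+L)\Phi(x+L\mathbf 1)]=e^{-\delta x_Z}\mathcal S_0\Phi(x).$$
Each $\mathcal S_a$ is a degree-preserving bijection on polynomials, and commutes with multiplication by differences of coordinates. As $K$ varies, the functions (3.1) therefore correspond exactly to the pairs
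$$(f,g)=(\Delta P_1-e^{-\delta x_Z}\Delta_2P_0,\ \Delta_2P_0),\qquad P_0,P_1\text{ polynomials}.\tag{S.5}$$
Such a pair vanishes only if $P_0=P_1=0$, which gives nonsingularity. These pairs lie in $\mathcal N$. So $\phi_{\rm PMR}-b^\top\chi_K$ is an influence function, and Le Cam's third lemma gives regularity.

Since $V^*$ is the squared distance from $\phi_{\rm PMR}$ to $\mathcal N$, it remains to show that the pairs (S.5) are dense in $\mathcal N$.

Let $\mathcal I$ be the space of Fock functions that vanish on all three planes. Every homogeneous component of such a function is divisible by $\Delta$, so the polynomials $\Delta P$ are dense in $\mathcal I$. Taking $P_0=0$ shows that the closure of (S.5) contains $\mathcal I\times\{0\}$. Taking $P_0$ divisible by $x_Z-x_M$ then shows that it contains $\mathcal I\times\mathcal I$.

For $(f,g)\in\mathcal N$, the function $w=g_W$ is divisible by $d^2$ and has $N(w)<\infty$. By Lemma S.2, $(f,g)$ is within $CN(w)$ of $\mathcal I\times\mathcal I$. On plane $W$ we have $\Delta_2=d^2$, so the pairs (S.5) realize every polynomial $w$ divisible by $d^2$. It thus suffices to approximate $w$ by such polynomials in the norm $N$.

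We use the usual dilation argument. The weight defining $N$ is proportional to $\Omega(x)=e^{-|x|^2}(1+e^{2c\operatorname{Re}\xi})$. For $0<t<1$,
$$-(t^{-2}-1)|x|^2+2c(t^{-1}-1)|x|\le(t^{-1}-1)c^2/2,$$
so $\Omega(x/t)\le e^{(1/t-1)c^2/2}\,\Omega(x)$. Hence $w_t(x)=w(tx)$ satisfies $\limsup_{t\uparrow1}N(w_t)\le N(w)$. Together with pointwise convergence, this gives $N(w_t-w)\to0$.

The Taylor polynomials of $w_t$ are divisible by $d^2$. They converge to $w_t$ for the weight $e^{-t^2|x|^2}$, which dominates a constant multiple of $\Omega$. This proves density. ∎
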